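# Small Error Tolerances Buy at Most a Logarithm: Worst-Case Recall in Synchronous Zero-Diagonal Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many random memories can a recurrent network of $n$ formal neurons store if every probe within $\rho n$ bits of a memory must end up, and stay, within $\epsilon n$ bits of it? Venkatesh proved a linear upper bound under the proviso that a trajectory never leaves the $\epsilon n$ ball once it has entered. Without the proviso the network may compute for as long as it likes, using weights of unlimited precision, and a count of networks gives only $O(n^2)$. For synchronous networks without self feedback and fixed $\rho>0$, we prove that the capacity is $O(n\log n)$ whenever $\epsilon\le c\rho^7$, where $c$ is an absolute constant. For small $\rho$ and fixed $\epsilon>0$ this is within a factor $O(\log n)$ of what the outer-product algorithm attains. The reason is that a network with many nearly fixed points must send a large part of the cube to a single state in one step. Some restriction on $\epsilon$ is necessary: with neural thresholds allowed, the capacity is of order $n^2$ when $C\rho^2\le\epsilon<\rho$, for an absolute constant $C$.**

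***Index Terms*—Associative memory, basin of attraction, capacity, error tolerance, neural networks.**

## I. Introduction

What can a recurrent neural network gain from a tolerance for error if it may take any route to its answer? Let $u^1,\dots,u^m$ be memories drawn at random from the vertices of the cube $\{-1,1\}^n$. We want a network of $n$ neurons to carry every probe within $\rho n$ bits of a memory into the smaller ball of radius $\epsilon n$ at that memory, and eventually to keep it there. The neurons are updated synchronously, and none feeds its own input.

If $\epsilon=0$ the memories must be fixed points, and no choice of weights stores more than about $2n$ of them [1], [2]. For the outer-product algorithm, tolerance changes the order of growth from $n/\log n$ to $n$ [3]–[5]. Venkatesh [1] asked whether a better algorithm could turn tolerance into superlinear capacity. He proved that none can, under a hypothesis we call *confinement*: a trajectory that is in the $\epsilon n$ ball at a memory never leaves it. Confinement makes the first transition from each memory nearly correct. Some neuron then classifies most of the memories correctly, and a count of separable dichotomies completes the proof.

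Confinement is adopted in [1] as a technical convenience, but there are two reasons to think that it matters. First, resting places are easy to provide. Let $n$ be even and give every interconnection the weight $-1$, so that neuron $i$ outputs $\operatorname{sgn}(x_i-\sum_jx_j)$. Every vertex whose components sum to zero is then a fixed point, as in $k$-winners-take-all networks [6], and almost every vertex is within $o(n)$ bits of such a point. No bound on $m$ can therefore come from the final states alone. Second, the weights of a network hold of the order of $n^3$ bits, enough for $n^2$ memories. The $\epsilon n$ neurons that are allowed to err could serve as a processor that reads these bits out.

The network in the example pays heavily for its fixed points: every other vertex goes to $\pm(1,\dots,1)$ in one step. We show that a price of this kind is unavoidable, and that it limits capacity however long the network computes afterwards. With $c$ and $C$ absolute constants, the results are as follows.

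1. If $0<\rho<1/2$ and $\epsilon\le c\rho^7$, the capacity without confinement is $O(\rho^{-7}n\log n)$ (Theorem 4.5).
2. If $C\rho^2\le\epsilon<\rho$ and neurons may have thresholds, it is of order $n^2$ (Theorems 5.1 and 5.2).

The first statement is the main result. We know of no earlier bound in this setting below the $O(n^2)$ obtained by counting networks. The second shows that the restriction on $\epsilon$ cannot be dropped. Much larger numbers of attractors are possible when the designer chooses them [7], [8], but those results do not concern random memories.

The main proof has three steps. A network with a nearly fixed point near each of many random memories has nearly fixed points in abundance. At such points most neurons rest on very small margins, so a sparse perturbation decides almost every output, and some state acquires a huge set of preimages. That set comes within $\rho n$ of many memories, whose basins therefore merge. The first and third steps must hold for all networks at once. To achieve this we show, starting from the container lemma of Braverman, Kol, Moran, and Saxena [9], that $O(n^2\log n)$ bits describe a network well enough.

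*Organization:* Section II sets out the model, and Section III collects the technical tools. Section IV proves the upper bound for small tolerances. Section V treats larger tolerances.

*On Notation:* We write $\mathbb B=\{-1,1\}$, $[n]=\{1,\dots,n\}$, and $\operatorname{sgn}0=1$. Hamming distance is $d$, the Hamming ball of radius $r$ at $u$ is $B(u,r)$, and $\mu$ is the uniform probability measure on $\mathbb B^n$. Logarithms are natural, and $H(a)=-a\log a-(1-a)\log(1-a)$. The symbols $c_1,c_2,\dots$ denote absolute positive constants. The parameters $\rho,\epsilon,\gamma$ are fixed, and $n$ is taken sufficiently large in terms of them.

## II. Error Tolerance Without Confinement

### A. Formal Neurons and Networks

A *network* is a map $F=(f_1,\dots,f_n):\mathbb B^n\to\mathbb B^n$ of the form

$$f_i(x)=\operatorname{sgn}\ell_i(x),\qquad \ell_i(x)=\sum_{j=1}^n w_{ij}x_j-\theta_i,\qquad w_{ii}=0,$$

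with real weights $w_{ij}$ and real thresholds $\theta_i$. The trajectory from $x$ is $x,F(x),F^2(x),\dots$. A *fiber* of $F$ is a nonempty set $F^{-1}(y)$. The memories $u^1,\dots,u^m$ are independent and uniform on $\mathbb B^n$, and the network may depend on them in any way.

### B. Recall and Capacity

*Definition 2.1:* A network $F$ *stores* $u$ with radius $\rho$ and tolerance $\epsilon$ if, for every $x\in B(u,\rho n)$, we have $F^t(x)\in B(u,\epsilon n)$ for all sufficiently large $t$.

EVENT $\mathcal U_{\rho,\epsilon}(n,m)$ [Unconfined Recall]: *Some network stores all of $u^1,\dots,u^m$ with radius $\rho$ and tolerance $\epsilon$.*

This is the recall requirement of [1], imposed on every probe in the ball, with confinement deleted. It can only become easier to meet when $\epsilon$ increases or when $\rho$ or $m$ decreases. We measure capacity as in [1].

*Definition 2.2:* A sequence $C(n)$ is a *lower capacity function* for an event if, for every $\lambda>0$, the probability of the event tends to $1$ when $m\le(1-\lambda)C(n)$. It is an *upper capacity function* if, for every $\lambda>0$, the probability tends to $0$ when $m\ge(1+\lambda)C(n)$.

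## III. Technical Preliminaries

We use the standard estimates $e^{n(H(a)-o(1))}\le|B(u,an)|\le e^{nH(a)}$ for fixed $0\le a\le1/2$, the inequalities of Hoeffding and Bernstein, and the following form of the isoperimetric inequality.

*Lemma 3.1:* If $Q\subseteq\mathbb B^n$ and $\mu(Q)\ge e^{-\rho^2n/2}$, then $\mu\{x:d(x,Q)>\rho n\}\le e^{-\rho^2n/2}$.

*Proof:* By the bounded differences inequality [10], $d(x,Q)$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/n}$. It vanishes on $Q$, so its mean is at most $\rho n/2$. Apply the upper tail bound with $t=\rho n/2$. ∎

The next lemma is Esseen's form of the Kolmogorov–Rogozin inequality [11, Ch. III].

*Lemma 3.2:* There is a constant $c_1\ge1$ with the following property. Let $X_1,\dots,X_n$ be independent real random variables, and let $X_j'$ be an independent copy of $X_j$. Any closed interval of length $\lambda>0$ contains $\sum_jX_j$ with probability at most

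$$c_1\Big(\sum_j\mathbf E\min\{1,(X_j-X_j')^2/\lambda^2\}\Big)^{-1/2}.$$

We also need the container lemma for halfspaces [9, Theorem 2.6].

*Lemma 3.3:* Let $U\subset\mathbb R^l$ be finite and let $0<a\le1/2$. There is a family of $(l/a)^{O(l)}$ subsets of $U$ such that, for every halfspace $S$, some member $C$ satisfies $S\cap U\subseteq C$ and $|C\setminus S|\le a|U|$.

Call $g:\mathbb B^n\to\{-1,*,1\}$ an *outline* of $f:\mathbb B^n\to\mathbb B$ if $g(x)\in\{f(x),*\}$ for every $x$. An outline may decline to answer, but it never errs.

*Lemma 3.4:* Let $\nu$ assign nonnegative integer masses, not all zero, to the points of $\mathbb B^n$. There is a list $\mathcal L(\nu)$ of at most $n^{c_2n}$ maps which contains, for every linear threshold function $f$, an outline $g$ of $f$ with

$$\nu\{g=*\}\le n^{-2}\nu(\mathbb B^n).$$

*Proof:* Apply Lemma 3.3 with $a=1/(2n^2)$ to the set $U\subset\mathbb R^{n+1}$ consisting of the $\nu(x)$ copies $(x,1),\dots,(x,\nu(x))$ of each $x$. For a member $C$ of the resulting family, let $C'$ be the set of $x$ all of whose copies lie in $C$.

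Given $f$, choose members $C_+$ and $C_-$ for the halfspaces that cut out the copies of $f^{-1}(1)$ and of $f^{-1}(-1)$. Then $C'_\pm\supseteq f^{-1}(\pm1)$, and the excess has mass at most $a|U|$ in each case. Put $g=*$ on $C'_+\cap C'_-$ and $g=\pm1$ on the rest of $C'_\pm$. This is an outline with the required property. It is determined by the pair $(C_+,C_-)$, and there are $n^{O(n)}$ pairs. ∎

Fix one such list for each $\nu$ from now on.

## IV. Small Tolerances

### A. Short Descriptions of Networks

We first describe a network so that almost all of its outputs are known at *every* vertex. The proof uses iterative reweighting, as in Chazelle and Welzl's construction of spanning trees with low crossing number [12].

*Lemma 4.1:* There is a family $\mathcal G$ of at most $n^{c_2n^2}$ tuples $(g_1,\dots,g_n)$ with the following property. For every network $F$, some tuple has $g_i$ an outline of $f_i$ for each $i$, and

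$$|\{i:g_i(x)=*\}|\le n/\log n\qquad\text{for all }x\in\mathbb B^n.$$

*Proof:* Let $\nu_0\equiv1$. For $i=1,\dots,n$, choose an outline $g_i\in\mathcal L(\nu_{i-1})$ of $f_i$ as in Lemma 3.4. Obtain $\nu_i$ from $\nu_{i-1}$ by multiplying by $n$ the mass of each point at which $g_i=*$.

Each step multiplies the total mass by at most $1+1/n$, so the final total is at most $e\,2^n\le e^n$. A point at which $h$ outlines decline has final mass $n^h$. Hence $h\le n/\log n$.

The list from which $g_i$ is taken depends only on $g_1,\dots,g_{i-1}$. So at most $(n^{c_2n})^n$ tuples arise as $F$ varies. ∎

Two trajectories merge only if they agree in every component, so we also need a description that is exact on a large part of a fiber. The difficulty is that a fiber may lie entirely where an outline declines. In that case we restrict attention to the declined region, in which the fiber is denser.

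*Lemma 4.2:* There is a family $\mathcal Q$ of at most $n^{c_3n^2}$ subsets of $\mathbb B^n$ such that every fiber $P$ of every network contains some $Q\in\mathcal Q$ with $\mu(Q)\ge\mu(P)^2/16$.

*Proof:* Let $P=F^{-1}(y)$. Start with $Q=\mathbb B^n$ and $i=1$, and repeat the following while $i\le n$. Let $\nu$ be the indicator of $Q$, and choose an outline $g\in\mathcal L(\nu)$ of $f_i$ as in Lemma 3.4. On $P$ it takes only the values $y_i$ and $*$.

- *Advance.* If $g=*$ on at most a fraction $1/n$ of $P\cap Q$, replace $Q$ by $Q\cap\{g=y_i\}$ and increase $i$ by one.
- *Zoom.* Otherwise replace $Q$ by $Q\cap\{g=*\}$ and leave $i$ unchanged.

An advance retains at least a fraction $1-1/n$ of $P\cap Q$, and there are at most $n$ advances. A zoom retains at least a fraction $1/n$ of $P\cap Q$ and at most a fraction $n^{-2}$ of $Q$. At any stage, if there have been $z$ zooms,

$$\tfrac14\,\mu(P)\,n^{-z}\le\mu(P\cap Q)\le\mu(Q)\le n^{-2z}.\tag{1}$$

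Thus $n^z\le4/\mu(P)\le2^{n+2}$, so $z\le n$ and the process stops within $2n$ steps.

At the end $f_i=y_i$ on $Q$ for every $i$, so $Q\subseteq P$. Inserting $n^{-z}\ge\mu(P)/4$ in (1) gives $\mu(Q)\ge\mu(P)^2/16$. Finally, each step is specified by a member of a list that depends only on the current $Q$, together with one of three values. So at most $(1+3n^{c_2n})^{2n}$ final sets arise. ∎

### B. Many Nearly Fixed Points Force a Large Fiber

This subsection concerns a single network and involves no memories. Lowering the thresholds slightly and then perturbing the weights does not change $F$. We may therefore assume that no $\ell_i$ vanishes on $\mathbb B^n$ and that $w_{ij}\ne0$ for $j\neq i$. For $t>0$ put

$$M_i(t)=\sum_j\min\{1,\,w_{ij}^2/t^2\}.$$

This is a smoothed count of the weights of neuron $i$ that are as large as $t$. A large value of $M_i(|\ell_i(v)|)$ means that the neuron's margin at $v$ is small compared with its weights. Define the set of nearly fixed points

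$$A_\gamma(F)=\{v\in\mathbb B^n:d(F(v),v)\le\gamma n\}.$$

*Lemma 4.3:* Let $0<\gamma\le e^{-6}$ and $L=2\log(1/\gamma)$, and suppose that $\mu(A_\gamma(F))\ge e^{-\gamma n}$. Let $V$ and $I$ be independent and uniform on $A_\gamma(F)$ and $[n]$, respectively. Then for every real $N\ge1$,

$$\mathbf P\{M_I(|\ell_I(V)|)\le N\}\le12\gamma L^2N.$$

*Remark:* The idea is to hide a random set of components of $V$ and bet on their values. A neuron with a large margin reveals its own hidden state. Too many successful bets would be incompatible with the size of $A_\gamma(F)$.

*Proof:* For $N\ge n-1$ the bound exceeds $1$, so assume $N<n-1$. There is a unique $\tau_i>0$ with $M_i(\tau_i)=N$, and the probability to be bounded is

$$\pi=\mathbf P\{|\ell_I(V)|\ge\tau_I\}.$$

Let $K_i=\{j:|w_{ij}|>\tau_i/L\}$. The equation $M_i(\tau_i)=N$ gives

$$|K_i|\le NL^2,\qquad\sum_{j\notin K_i}w_{ij}^2\le N\tau_i^2.$$

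Put $p=1/(2NL^2)$. Independently of $V$, form a set $R$ by including each index independently with probability $p$, and let $\xi_j$ be the indicator of $j\in R$. Define

$$e_i=\sum_{j\notin K_i}\frac{p-\xi_j}{1-p}\,w_{ij}V_j,$$

$$\hat\ell_i=\ell_i(V)+e_i=\sum_{j\in K_i}w_{ij}V_j+\frac1{1-p}\sum_{j\notin K_i\cup R}w_{ij}V_j-\theta_i.$$

Given $V$, the terms of $e_i$ are independent, have mean zero, and are at most $\tau_i/L$ in absolute value. Their total variance is at most $2pN\tau_i^2=\tau_i^2/L^2$. Since $L\ge12$, Bernstein's inequality yields

$$\mathbf P\{|e_i|\ge\tau_i/2\mid V\}\le2\exp\Big(-\frac{1/4}{2/L^2+1/(3L)}\Big)\le2e^{-L/2}=2\gamma.$$

Call $i$ *sound* if $|e_i|<\tau_i/2$ and $f_i(V)=V_i$. The expected number of unsound indices is at most $3\gamma n$.

Let $E_i$ be the event that $i\in R$ and $R\cap K_i=\emptyset$. Because $w_{ii}=0$, we have $i\notin K_i$, and $E_i$ is independent of $(V,e_i)$. Its probability $p(1-p)^{|K_i|}$ lies between $p/2$ and $p$.

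Define the bet $\psi_i=\operatorname{sgn}\hat\ell_i$ if $E_i$ occurs and $|\hat\ell_i|\ge\tau_i/2$, and put $\psi_i=0$ otherwise. The bet wins if $\psi_i=V_i$ and loses if $\psi_i=-V_i$. A bet on a sound index never loses. If in addition $E_i$ occurs and $|\ell_i(V)|\ge\tau_i$, the bet wins. Hence the numbers $W_+$ of wins and $W_-$ of losses satisfy

$$\mathbf EW_+\ge\tfrac12pn(\pi-3\gamma),\qquad\mathbf EW_-\le3\gamma pn.\tag{2}$$

For fixed $R$, the bets depend only on the components of $V$ outside $R$. Therefore

$$Z=\prod_{i\in R}\big(1+\tfrac12\psi_iV_i\big)=(3/2)^{W_+}\,2^{-W_-}$$

would have mean $1$ if $V$ were uniform on the whole cube. As $Z>0$ and $\mu(A_\gamma(F))\ge e^{-\gamma n}$, its actual mean is at most $e^{\gamma n}$. Jensen's inequality gives $\mathbf E\log Z\le\gamma n$. Together with (2) and $1/p\ge288$, this yields

$$\pi\le3\gamma+\frac2{\log(3/2)}\Big(\frac\gamma p+3\gamma\log2\Big)\le\frac{6\gamma}p=12\gamma L^2N.\qquad∎$$

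*Theorem 4.4:* Let $0<\gamma\le c_4$. If a network satisfies $\mu(A_\gamma(F))\ge e^{-\gamma n}$, then it has a fiber $P$ with

$$\mu(P)\ge e^{-\eta n},\qquad\eta=c_5\gamma^{1/3}\log^2(1/\gamma).$$

*Proof:* Keep the notation $V,I,L$ of Lemma 4.3, and put $s=\gamma^{1/3}$. Obtain $X$ by flipping each component of $V$ independently with probability $s$, and write $X=V+\Delta$. Let $w_i$ be the weight vector of neuron $i$. Since $\ell_i(X)=\ell_i(V)+w_i\cdot\Delta$,

$$f_i(X)=\operatorname{sgn}(w_i\cdot\Delta)\quad\text{unless}\quad|w_i\cdot\Delta|\le|\ell_i(V)|.\tag{3}$$

Condition on $V$ and $I=i$. The variables $w_{ij}\Delta_j$ are independent. Each differs from an independent copy of itself by $2|w_{ij}|$ with probability $2s(1-s)\ge s$. By Lemma 3.2 with $\lambda=2|\ell_i(V)|$, the exception in (3) has conditional probability at most $c_1(sM)^{-1/2}$, where $M=M_I(|\ell_I(V)|)$. By Lemma 4.3, its unconditional probability is at most

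$$\int_0^1\mathbf P\Big\{M\le\frac{c_1^2}{st^2}\Big\}\,dt\le\int_0^1\min\Big\{1,\frac{12c_1^2\gamma L^2}{st^2}\Big\}\,dt\le7c_1L\gamma^{1/3}=:\delta.$$

Choose $c_4\le e^{-6}$ so small that $4s$ and $4\delta$ are at most $1/2$.

By Markov's inequality, with probability at least $1/2$ the vector $\Delta$ has at most $4sn$ nonzero components and (3) has at most $4\delta n$ exceptions. In that case $F(X)$ is determined by $\Delta\in\{0,\pm2\}^n$ and by the set of indices at which $f_i(X)\ne\operatorname{sgn}(w_i\cdot\Delta)$. So $F(X)$ lies in a fixed set $Y$ with

$$|Y|\le\exp\big[n\big(H(4s)+4s\log2+H(4\delta)\big)\big].$$

Given the set of flipped positions, $X$ is a one-to-one image of $V$. Hence no vertex has probability greater than $e^{\gamma n}2^{-n}$ of being $X$, and so $\mu(F^{-1}(Y))\ge\frac12e^{-\gamma n}$. Some fiber therefore has measure at least $e^{-\gamma n}/(2|Y|)$. The theorem follows because

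$$\gamma+H(4s)+4s\log2+H(4\delta)=O\big(\gamma^{1/3}\log^2(1/\gamma)\big).\qquad∎$$

The zero diagonal is essential here. With self feedback a network can compute the identity map, which fixes every vertex and has only one-point fibers.

### C. The Capacity Bound

*Theorem 4.5:* Let $0<\rho<1/2$ and $0\le\epsilon\le c_6\rho^7$. Then $c_7\rho^{-7}n\log n$ is an upper capacity function for $\mathcal U_{\rho,\epsilon}(n,m)$.

*Proof:* By monotonicity we may take $\epsilon=c_6\rho^7$ and $m=\lceil c_7\rho^{-7}n\log n\rceil$. Put $\gamma=2H(\epsilon)$, which exceeds $2\epsilon$. The exponent in Theorem 4.4 is then

$$\eta=O\big(\epsilon^{1/3}\log^{7/3}(1/\epsilon)\big)=O(\epsilon^{2/7}).$$

So we can fix $c_6$, independently of $\rho$, such that $\epsilon<1/8$, $\gamma\le c_4$, and $\eta\le\rho^2/5$.

For a tuple $G=(g_1,\dots,g_n)\in\mathcal G$, let $A(G)$ be the set of $v$ such that $g_i(v)=-v_i$ for at most $2\epsilon n$ indices $i$. We claim that, if $c_7$ is large enough, the following hold with probability tending to $1$.

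(a) For every $G\in\mathcal G$ with $\mu(A(G))<e^{-\gamma n}$, some memory is farther than $\epsilon n$ from $A(G)$.

(b) For every $Q\in\mathcal Q$ with $\mu(Q)\ge e^{-\rho^2n/2}$, more than half of the memories are within $\rho n$ of $Q$.

(c) Any two memories are more than $n/4$ apart.

In (a), the $\epsilon n$ neighborhood of $A(G)$ has measure at most $e^{(H(\epsilon)-\gamma)n}\le e^{-\epsilon n}$. So (a) fails with probability at most $n^{c_2n^2}e^{-\epsilon nm}$. By Lemma 3.1, (b) fails with probability at most $n^{c_3n^2}2^me^{-\rho^2nm/4}$. By Hoeffding's inequality, (c) fails with probability at most $m^2e^{-n/8}$. All three bounds tend to zero for a sufficiently large absolute constant $c_7$.

Assume (a)–(c), and suppose that a network $F$ stores all the memories. The trajectory from $u^\alpha$ eventually stays in $B(u^\alpha,\epsilon n)$. That ball therefore contains a point $v^\alpha$ with $d(F(v^\alpha),v^\alpha)\le2\epsilon n$.

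Let $G$ be the tuple that Lemma 4.1 provides for $F$. Outlines never err, so every $v^\alpha$ lies in $A(G)$. By (a), $\mu(A(G))\ge e^{-\gamma n}$. Every $v\in A(G)$ satisfies

$$d(F(v),v)\le2\epsilon n+n/\log n\le\gamma n,$$

and hence $\mu(A_\gamma(F))\ge e^{-\gamma n}$.

By Theorem 4.4, $F$ has a fiber $P$ with $\mu(P)\ge e^{-\rho^2n/5}$. By Lemma 4.2, $P$ contains some $Q\in\mathcal Q$ with

$$\mu(Q)\ge\tfrac1{16}e^{-2\rho^2n/5}\ge e^{-\rho^2n/2}.$$

By (b), there are $\alpha\ne\alpha'$ and probes $x\in B(u^\alpha,\rho n)$ and $x'\in B(u^{\alpha'},\rho n)$ that both lie in $Q$. Then $F(x)=F(x')$, so the two trajectories coincide from the first step on. Their common states eventually lie within $\epsilon n$ of both memories. This gives $d(u^\alpha,u^{\alpha'})\le2\epsilon n<n/4$, contradicting (c). ∎

*Remarks:* The failure that the proof exhibits is extensive. With high probability, any network that has a nearly fixed point near every memory maps probes of more than half of the memories to one and the same state. No later processing can separate them.

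For sufficiently small $\rho$ and any fixed $\epsilon>0$, the outer-product algorithm stores a linear number of memories in the sense of Definition 2.1 [4]. In that range Theorem 4.5 is tight to within a factor $O(\log n)$.

## V. Larger Tolerances

We first record the bound that counting gives for all tolerances below the radius.

*Theorem 5.1:* For $0\le\epsilon<\rho<1/2$, the sequence $n^2\log2/(H(\rho)-H(\epsilon))$ is an upper capacity function for $\mathcal U_{\rho,\epsilon}(n,m)$.

*Proof:* Fix $F$, and let $S$ be the set of vertices it stores. For any $x$, all points of $S\cap B(x,\rho n)$ lie within $\epsilon n$ of $F^t(x)$ when $t$ is large. Counting pairs $(x,u)$ with $u\in S\cap B(x,\rho n)$ gives

$$\mu(S)\le\frac{|B(x,\epsilon n)|}{|B(x,\rho n)|}\le e^{-n(H(\rho)-H(\epsilon)-o(1))}.$$

Each neuron computes one of at most $2^{n^2}$ functions [2], so there are at most $2^{n^3}$ networks. Boole's inequality completes the proof. ∎

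Theorem 4.4 leaves room for a small part of the network to retain information about the probe. When $\epsilon$ is a large multiple of $\rho^2$, that part is enough to identify the memory. The construction below uses familiar components: the inhibitory network of the Introduction, tables stored in weights and read digit by digit (cf. [13], [14]), and the simulation of a space-bounded machine by neurons (cf. [15]). Care is needed because the probe sets the initial states of the control neurons too.

*Theorem 5.2:* Let $0<\epsilon<1/2$ and $0\le\rho\le c_8\sqrt\epsilon$. Then $c_9\epsilon^3n^2$ is a lower capacity function for $\mathcal U_{\rho,\epsilon}(n,m)$.

*Proof:* We may assume $\rho=c_8\sqrt\epsilon$. Since thresholds are available, a neuron's output can be read as $0$ or $1$ when convenient.

*Layout.* Put $b=2\lceil\sqrt n\rceil$ and $q=\lfloor(1-\epsilon/4)n/b\rfloor$. Designate $qb$ *data neurons*, divided into *blocks* of size $b$ numbered $0,\dots,q-1$. Let $\beta$ be the least odd integer not less than $4c_{10}/\epsilon$, where $c_{10}\ge50$. Fix also $k=\lfloor qb/\beta\rfloor$ disjoint *groups* of $\beta$ data neurons. The *sketch* $\sigma(x)\in\mathbb B^k$ lists the majority values of the groups.

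At least $\epsilon n/4\ge c_{10}k$ neurons remain for control. We will use $O(k)$ of them, with an absolute implied constant, and this determines $c_{10}$. Unused neurons receive zero weights. As $k\ge n/(2\beta)$, we can choose $c_9$ so that $m\le c_9\epsilon^3n^2$ implies $2mn\le k^3$.

By Hoeffding's and Boole's inequalities, the following hold with probability tending to $1$.

(i) Every block of every memory has a sum of absolute value at most $b^{2/3}$.

(ii) The sketches of any two memories differ in more than $2k/5$ places.

(iii) Each memory has at most $k/10$ groups whose sum has absolute value at most $\sqrt\beta/20$.

For (iii), note that one group has so small a sum with probability at most $(\sqrt\beta/20+1)\sqrt{2/(\pi\beta)}\le0.08$.

By (i), the data part of $u^\alpha$ is within $o(n)$ of a word $v^\alpha$ in which every block is *balanced*, that is, sums to zero. By (iii), changing $k\sqrt\beta/400$ data bits of a memory changes at most $k/5$ bits of its sketch. Choose $c_8$ so that $8\rho n\le k\sqrt\beta/400$. Then (ii) gives:

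(D) If $x$ is within $8\rho n$ of $u^\alpha$ on the data neurons, then $\alpha$ is the only index with $d(\sigma(x),\sigma(u^\alpha))\le k/5$.

*Data neurons.* The control includes a bus $y\in\mathbb B^b$ and two neurons $\mathrm{clr}_a,\mathrm{sel}_a\in\{0,1\}$ for each block $a$. Neuron $j$ of block $a$ is updated by

$$x_{aj}\leftarrow\operatorname{sgn}\Big(-\sum_{j'\ne j}x_{aj'}+\tfrac12y_j-3b\,\mathrm{clr}_a-(b-1)\,\mathrm{sel}_a\Big).$$

Call a block *blank* if its sum has absolute value at least $b-2$. There are three cases.

- If $\mathrm{clr}_a=1$, the block becomes all $-1$.
- If $\mathrm{clr}_a=\mathrm{sel}_a=0$, a balanced block is unchanged and any other block becomes constant.
- If $\mathrm{clr}_a=0$ and $\mathrm{sel}_a=1$, a block that is all $-1$ is *written* with the word $y$. Any other block is left with at most one $+1$.

In every step, then, a block is unchanged, becomes blank, or is written.

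*Sketch register.* Call a state *readable* if at most $3\rho n/b$ of its blocks are blank. By (i), every probe is readable. One layer of neurons computes the sketch and tests each block sum against $\pm(b-2)$. A second copies the sketch and tests readability. A third computes, for each $j\in[k]$, the indicators $h_j^\pm$ that the state was readable and had $\sigma_j=\pm1$. The register consists of pairs of neurons updated by

$$z_j\leftarrow\operatorname{sgn}(z'_j+2h_j^+-2h_j^-),\qquad z'_j\leftarrow\operatorname{sgn}(z_j+2h_j^+-2h_j^-).$$

Whatever the initial control state, at each time $t\ge4$ the vector $z$ is the sketch of the last readable state among times $0,\dots,t-4$.

*Controller.* The controller's state consists of a binary counter and the configuration of a Turing machine with $O(k)$ tape cells. The low digits of the counter form a phase $\kappa\in\{0,\dots,T-1\}$, where $T$ is a power of two. Its $\lceil\log_2q\rceil$ high digits form an address $a$. Addresses $a\ge q$ refer to no block.

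Each update increments the counter cyclically. If $\kappa=0$, it also restarts the machine on input $(z,a)$ and the numerical parameters. Otherwise it advances the machine by one step. The machine searches for an $\alpha$ with $d(z,\sigma(u^\alpha))\le k/5$, writes block $a$ of $v^\alpha$ in $b$ designated cells, and halts. A state with $\kappa=T-1$ *issues a command*, consisting of its address and the word in those cells.

The sketches and the words $v^\alpha$ occupy at most $2mn\le k^3$ bits. They are kept in a $k\times k$ table of $k$-bit integers $\Lambda_{ij}$. The machine may ask whether $\Lambda_{ij}\ge\lambda$, for $i,j,\lambda$ written in binary in designated cells, and can thus recover any entry by binary search. The answer takes $O(k)$ threshold gates in four layers:

1. Decode $i$ and $j$ into indicator vectors $\phi$ and $\chi$.
2. For each $i'$, test whether $\sum_{j'}\Lambda_{i'j'}\chi_{j'}\ge\lambda$.
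3. Conjoin the result with $\phi_{i'}$.
4. Take the disjunction over $i'$.

One fixed program therefore does the job in $O(k)$ space and polynomial time. Choose $T$, polynomial in $n$, to exceed its running time by at least two.

Each cell of the machine's next configuration depends on three cells and the table's answer. Incrementing and restarting also take boundedly many gates per bit. So the update is computed by a layered threshold circuit of constant depth $D\ge2$ with $O(k)$ gates. Identify its output layer with the input layer that holds the state. The resulting ring of neurons has no self feedback, and its state layer at time $t+D$ is the update of the state at time $t$. It thus runs $D$ interleaved copies of the controller, each from an arbitrary initial state.

The neuron $\mathrm{clr}_a$ tests whether the state layer issues a command with address $a$. A buffer copies the counter and the designated word. The neuron $\mathrm{sel}_a$ applies the same test to the buffer, and the bus copies the buffer's word. A command issued at time $t$ therefore turns on $\mathrm{clr}_a$ at time $t+1$. It turns on $\mathrm{sel}_a$ at time $t+2$, with its word on the bus. From time $1$ on, at most one $\mathrm{sel}_a$ is on.

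*Verification.* Start from any probe in $B(u^\alpha,\rho n)$. Call a command *regular* if the restart preceding it read the register at a time $t\ge4$. At most $2D$ commands are not regular. The first transition can write only blocks that are blank in the probe, and the second can write at most one block. Every later write carries the word of a command. So at most $3\rho n/b+2D+1$ blocks are ever written other than by regular commands.

We show by induction on time that every readable state is within $8\rho n$ of $u^\alpha$ on the data neurons. If this holds before time $t$, then (D) shows that all regular commands issued before $t$ carry the correct block of $v^\alpha$. At time $t$, each block therefore agrees with the probe, agrees with $v^\alpha$, is blank, or is one of the exceptional blocks just counted. If the state is readable, its distance from $u^\alpha$ on the data neurons is at most

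$$\rho n+o(n)+3\rho n+\big(3\rho n+(2D+1)b\big)\le8\rho n.$$

This completes the induction. In particular, every regular command is correct.

Every address recurs indefinitely. At any sufficiently late time $t$, the last command to block $a$ issued by time $t-2$ is therefore regular. If it was issued before $t-2$, it has cleared the block and written the correct balanced word, which has been held since. Only one command can be issued at time $t-2$, so at most one block differs from $v^\alpha$. The state is thus within

$$(n-qb)+b+o(n)=\epsilon n/4+o(n)\le\epsilon n$$

of $u^\alpha$ at all sufficiently late times. ∎

Theorems 5.1 and 5.2 together show that the capacity is of order $n^2$ whenever $\rho^2/c_8^2\le\epsilon<\rho<1/2$.

## VI. Conclusions

For synchronous networks without self feedback, the role of confinement depends on how the tolerance compares with the radius of attraction. When $\epsilon\le c_6\rho^7$, the conclusion of [1] survives its removal up to a logarithmic factor, whatever the precision of the weights and the recall time. When $\epsilon\ge\rho^2/c_8^2$, quadratically many memories can be stored. For every sufficiently small $\rho$, the capacity therefore passes from at most $O(n\log n)$ to order $n^2$ as $\epsilon$ grows from $0$ towards $\rho$.

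Two gaps remain. We have not determined whether the factor $\log n$ in Theorem 4.5 is necessary; it enters only through Lemma 3.4. Nor have we located the change of order within the range between $\rho^7$ and $\rho^2$. The upper bound also relies on recall from every probe in the ball and on a synchronous first step. It makes no assertion about random probes or asynchronous updates.
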